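# Planning Games with Expected Finite Horizon: A Variance Bound Makes Them EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee and Doyen studied planning in a weighted graph where an adversary picks the distribution of the stopping time, subject only to its mean $T$. They showed that stationary plans are optimal and can be found in polynomial time. We determine what remains of these results when an environment controls some of the vertices. Plans are deterministic, and numbers are written in binary unless stated otherwise.

If only the mean is known, deciding whether the planner can guarantee a given utility is PSPACE-complete, as it is for a fixed horizon. An upper bound on the variance interpolates between these two models. Our main result is that the interpolation is strictly harder than both: the problem is EXPSPACE-complete, already for the variance bound $T^2$. Optimal plans may then need $2^{\Omega(T^{1/3})}$ memory states in games of size polylogarithmic in $T$, even if they are told the time and the accumulated weight. With all numbers in unary, the two extreme models are solvable in polynomial time, and the bounded-variance model is PSPACE-complete.

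## 1 Introduction

*Expected finite-horizon planning.* In finite-horizon planning one maximizes the weight collected in the first $T$ steps of a path. Chatterjee and Doyen [6] proposed a robust version, in which the stopping time is random and a path is judged by the worst distribution with mean $T$. They proved that this uncertainty simplifies the problem. A fixed horizon may force a plan to count steps, whereas an expected horizon always admits a stationary optimal plan, computable in polynomial time.

*Graphs vs. games.* In their model the planner chooses every edge. In verification and synthesis, some choices usually belong to a hostile environment. We therefore use the same payoff in two-player turn-based games. For discounted, mean-payoff and energy objectives, stationary plans remain optimal when one passes from graphs to games. We ask whether the expected horizon behaves in the same way.

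*Mean vs. mean and variance.* Knowing the mean of a duration excludes few distributions, and it is classical in robust optimization to constrain the variance too [11]. We allow the adversary all distributions with mean $T$ and variance at most $S$. The fixed horizon is the case $S=0$, and the adversarial model of [6] is the case $S=\infty$.

*Previous work.* Chatterjee and Doyen later treated stochastic models with a given mean [7]. They showed that the exact problem for Markov chains is inter-reducible with the Positivity problem, and that the value of a Markov decision process can be approximated in exponential space. For a fixed horizon in binary, computing an optimal action in a Markov decision process is EXPTIME-complete [2]. The closest result for games is due to Austin, Bose and Totzke [1]: deciding whether a player can reach a target at an exact time, given in binary, is PSPACE-complete. Together with backward induction, this settles $S=0$. We know of no earlier complexity classification for games with $S>0$.

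*Results.* As in [6], plans are deterministic. Our first result concerns the case where only the mean is known.

- The game problem is PSPACE-complete (Theorem 1), and plans may need $\Omega(T)$ memory states (Example 1). So stationarity does not extend to games, and neither does polynomial time unless PTIME = PSPACE.

Our main results concern bounded variance. Both lower bounds hold for $S=T^2$, with weights of magnitude $O(T^2)$.

- The game problem is EXPSPACE-complete (Theorem 2). By the space hierarchy theorem, it has no polynomial-space algorithm, although both extreme cases have one.
- Optimal plans may need $2^{\Omega(T^{1/3})}$ memory states, in games of size polylogarithmic in $T$ (Theorem 3). A clock and a counter for the accumulated weight do not reduce this bound.

The reason for the jump is geometric. With the mean alone, a play is good if its utilities stay above some line, and the lines compatible with a history form an interval. With a variance bound the lines become parabolas, and the compatible parabolas form a convex polygon. We use the sides of this polygon as a memory with exponentially many cells, any one of which can be read later in the play. Table 1 collects the results.

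| | unary numbers | binary numbers | memory |
|---|---|---|---|
| Fixed horizon ($S=0$) | PTIME | PSPACE-complete | $O(T)$ |
| Bounded variance ($S$ in the input) | **PSPACE-complete** | **EXPSPACE-complete** | $\mathbf{2^{\Omega(T^{1/3})}}$ |
| Mean only ($S=\infty$) | **PTIME** | **PSPACE-complete** | $\mathbf{\Omega(T)}$, $\mathbf{O(W^2T^4)}$ |

*Table 1. Two-player games with weights bounded by $W$. Bold entries are proved here. Memory lower bounds are for the worst case.*

## 2 Preliminaries

*Weighted games.* A game $G$ is a finite directed graph $(V,E)$ with weights $w\colon E\to\mathbb Z$ and an initial vertex $v_0$. Every vertex has an outgoing edge and belongs either to the *planner* or to the *environment*. Let $W\ge1$ be an integer bound on the absolute weights.

A *play* is an infinite path $e_0e_1\dots$ from $v_0$. Its *utilities* are $u_t=\sum_{i<t}w(e_i)$, so $u_0=0$. In [6] the sum includes $e_t$. The conventions are interchangeable: prepend an edge of weight $0$ in one direction, and branch on the first edge in the other.

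*Plans and memory.* A *plan* selects an outgoing edge after every finite path that ends in a planner vertex. Its *memory* is the least number of states of a Mealy machine that reads the edges of the play and produces these choices.

*Distributions and values.* Let $T\ge1$ be an integer and let $S\in\mathbb N\cup\{\infty\}$. For a distribution $\delta$ on $\mathbb N$, write $\mathbb E_\delta(u)=\sum_t\delta(t)u_t$. Define
$$\mathit{val}(u,T,S)=\inf\{\mathbb E_\delta(u)\mid \delta\text{ has mean }T\text{ and variance at most }S\}.$$
The value of a plan is the infimum of this quantity over the plays consistent with it. The value $\mathit{val}(G,T,S)$ is the supremum over all plans.

The supremum is attained. Indeed, $|u_t|\le Wt$, so each $\mathbb E_\delta(u)$ is a continuous function of the play. The value of a plan is thus an infimum of continuous functions on the compact space of plans.

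The *value problem* asks, given $G,T,S$ and a rational $\lambda$, whether $\mathit{val}(G,T,S)\ge\lambda$. In algorithms we scale the weights so that $\lambda$ is an integer.

*Lines.* A *basic* distribution is either the Dirac distribution at $T$ or, for integers $1\le x\le T$ and $y\ge1$, the distribution with mass $\frac{y}{x+y}$ at $T-x$ and mass $\frac{x}{x+y}$ at $T+y$. The latter has mean $T$ and variance $xy$. We use the geometric interpretation of [6] in the following form.

**Lemma 1** ([6]).

(a) *If $f$ is affine and $u_t\ge f(t)$ for all $t$, then $\mathit{val}(u,T,S)\ge f(T)$ for all $S$.*

(b) *If a real sequence $z$ has nonnegative expectation under all basic distributions, then $z_t\ge M(t-T)$ for all $t$, where $M=\max_{t<T}\frac{z_t}{t-T}$.*

*Hence $\mathit{val}(u,T,\infty)\ge\lambda$ if and only if there is an $M$ with $u_t-\lambda\ge M(t-T)$ for all $t$.*

*Proof.* For (a), take expectations. In (b), the case $t<T$ is the definition of $M$, and the Dirac distribution gives the case $t=T$. Choose $x$ with $z_{T-x}=-Mx$. For $y\ge1$, the inequality $yz_{T-x}+xz_{T+y}\ge0$ gives $z_{T+y}\ge My$. ∎

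*Energy games.* In the energy game with credit $z$, the planner must ensure $z+u_t\ge0$ for all $t$. We use the following facts [3, 4]. The least sufficient credit at a vertex is either infinite or at most $|V|W$. One stationary plan achieves all these credits. They can be computed in polynomial space, and in time polynomial in $|V|$ and $W$. Rational weights are handled by scaling.

## 3 Expected Finite-horizon Games: Mean Only

**Theorem 1.** *For $S=\infty$, the value problem is PSPACE-complete with numbers in binary, and hardness holds for weights in $\{-1,0,1\}$. With all numbers in unary, the problem is in PTIME. Every rational threshold that can be guaranteed can be guaranteed with memory $O(W^2T^4)$.*

A play may change the least admissible slope in Lemma 1 exponentially many times. The main point of the upper bound is that a recursion over slopes of depth $|V|$ is nevertheless enough.

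Call a tuple $(v,s,z,M)\in V\times\mathbb N\times\mathbb Q\times\mathbb Q$ *winning* if there is a plan from $v$ all of whose plays satisfy
$$\exists M'\ge M\ \ \forall t\ge0:\quad z+u_t\ge M'(t-s).\tag{1}$$
Here $s$ is the time left until $T$, and $z$ is the current utility minus $\lambda$.

**Lemma 2.**

(a) *Increasing $z$ preserves winning.*

(b) *$(v,0,z,M)$ is winning if and only if credit $z$ suffices at $v$ in the energy game with weights $w-M$.*

(c) *If $s\ge1$ and $z\le-Ms$, then $(v,s,z,M)$ is winning if and only if $(v,s,z,-z/s)$ is.*

(d) *If $s\ge1$ and $z\ge-Ms$, then $(v,s,z,M)$ is winning if and only if $(v',s-1,z+w(v,v'),M)$ is winning for some successor $v'$ (at a planner vertex) or for all successors $v'$ (at an environment vertex).*

*Proof.* Item (a) is immediate. For $s=0$ the best choice is $M'=M$, which gives (b). For $s\ge1$, the constraint at $t=0$ reads $M'\ge-z/s$. In (c) this implies $M'\ge M$. In (d) it follows from $M'\ge M$, and the constraints for $t\ge1$ are those of the successor tuple. ∎

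Let $\lambda$ be an integer, and define
$$\Pi=\{(s,z)\in\mathbb Z^2\mid 1\le s\le T,\ |z|\le|\lambda|+W(T-s)\},$$
$$Z_v=\{(s,z)\in\Pi\mid (v,s,z,-z/s)\text{ is winning}\}.$$
By Lemma 1, $\mathit{val}(G,T,\infty)\ge\lambda$ if and only if $(T,-\lambda)\in Z_{v_0}$.

Partially order $\Pi$ by $(s',z')\preceq(s,z)$ if $s'\le s$ and $z'/s'\le z/s$. For $M=-z/s$, condition (1) says that there is an $\eta\ge0$ with $u_t\ge Mt+\eta(t-s)$ for all $t$. This becomes weaker as $M$ decreases or $s$ increases. So every $Z_v$ is upward closed.

Define the *rank* of a point of $\Pi$ as the number of vertices $v$ for which $Z_v$ contains the point.

**Algorithm $\mathsf{Test}(k,v,s,z)$.** If $k=0$, return false. Otherwise, for each $(s_0,z_0)\preceq(s,z)$ in $\Pi$, do the following.

1. Set $M=-z_0/s_0$. For $x\in V$, let $F_0(x)$ be the least integer credit that suffices at $x$ for the weights $w-M$.
2. For $j=1,\dots,s_0$ and $x\in V$, let $F_j(x)$ be the smaller of
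$$\max\Big\{\lceil-Mj\rceil,\ \operatorname*{opt}_{(x,x')\in E}\big(F_{j-1}(x')-w(x,x')\big)\Big\}$$
and
$$\min\{y\mid (j,y)\in\Pi,\ y<-Mj,\ \mathsf{Test}(k-1,x,j,y)\}.$$
Here $\operatorname{opt}$ is $\min$ at planner vertices and $\max$ at environment vertices, and $\min\varnothing=\infty$.
3. If $z_0\ge F_{s_0}(v)$, return true.

If no point succeeds, return false.

**Lemma 3** (Correctness of $\mathsf{Test}$). *If $\mathsf{Test}(k,v,s,z)$ returns true, then $(s,z)\in Z_v$. The converse holds if $(s,z)$ has rank at most $k$.*

*Proof.* We prove both claims by induction on $k$. They are vacuous for $k=0$.

For the first claim, fix $(s_0,z_0)$. By induction on $j$, the tuple $(x,j,y,M)$ is winning for every integer $y\ge F_j(x)$. The base case is Lemma 2(b). The first expression in step 2 is justified by Lemma 2(d). The second is justified by the hypothesis on $k-1$ and Lemma 2(c) and (a). Success in step 3 therefore gives $(s_0,z_0)\in Z_v$, and upward closure gives $(s,z)\in Z_v$.

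For the converse, let $(s_0,z_0)\preceq(s,z)$ be a minimal element of $Z_v$. We show by induction on $j\le s_0$ that $y\ge F_j(x)$ whenever $(x,j,y,M)$ is winning and $y$ is an integer with $|y|\le|\lambda|+W(T-j)$. For $j=0$ use Lemma 2(b). For $j\ge1$ and $y\ge-Mj$ use Lemma 2(d).

If $j\ge1$ and $y<-Mj$, then $(j,y)\in Z_x$ by Lemma 2(c). Moreover $(j,y)$ is strictly below $(s_0,z_0)$, so $(j,y)\notin Z_v$ by minimality. Every set $Z_{x'}$ that contains $(j,y)$ also contains $(s,z)$, and so does $Z_v$. Hence $(j,y)$ has rank at most $k-1$. The recursive call succeeds, and $y\ge F_j(x)$.

Taking $(x,j,y)=(v,s_0,z_0)$ shows that step 3 succeeds. ∎

*Proof of Theorem 1.* By Lemma 3, the call $\mathsf{Test}(|V|,v_0,T,-\lambda)$ decides the problem. The recursion has depth $|V|$. Each level stores its loop indices and the vectors $F_{j-1},F_j$, whose finite entries have polynomially many bits. This is polynomial space. With unary numbers there are polynomially many distinct calls, and tabulating them gives polynomial time.

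For the memory bound, at time $t\le T$ the plan stores $t$, $u_t$, and a pair $(t_1,u_{t_1})$ that maximizes $M=\frac{\lambda-u_{t_1}}{T-t_1}$ over $t_1\le\min(t,T-1)$. This takes $O(W^2T^4)$ states. By Lemma 2(c) and (d), the plan can keep $(v,T-t,u_t-\lambda,M)$ winning, where $v$ is the current vertex. At time $T$ it freezes its memory and follows a stationary energy plan for $w-M$. All utilities then lie on or above the line $\lambda+M(t-T)$.

For hardness we use [1, Theorem 1]: given a game graph, a set $F$ of vertices and $n$ in binary, it is PSPACE-complete to decide whether a designated player can force the vertex at time $n$ to lie in $F$. Let that player be the environment. Subdivide each edge $(v,v')$ by a new environment vertex, and give all edges weight $0$. If $v\in F$, add an edge of weight $-1$ from the new vertex to a sink with a self-loop of weight $1$. Set $T=2n+2$ and $\lambda=-T/(T+1)$.

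A play that enters the sink at time $T$ has value at most $u_T=-1<\lambda$. A play that enters it earlier satisfies $u_t\ge t-T$ for all $t$. A play that enters it later, or never, satisfies $u_t\ge-t/(T+1)$ for all $t$. In these last two cases the value is at least $\lambda$ by Lemma 1. So $\mathit{val}(G,T,\infty)<\lambda$ exactly when the environment wins the given game. ∎

## 4 Expected Finite-horizon Games: Bounded Variance

Now $S$ is a positive integer and is part of the input. The following two theorems are our main results.

**Theorem 2.** *The value problem with bounded variance is EXPSPACE-complete with numbers in binary, and PSPACE-complete with all numbers in unary. Both lower bounds hold for $S=T^2$, weights of magnitude $O(T^2)$ and an integer $\lambda$, under the promise that the value is either at least $\lambda$ or at most $\lambda-1$.*

**Theorem 3.** *For infinitely many $T$ there are a game $G$, with $(\log T)^{O(1)}$ vertices and weights of magnitude $O(T^2)$, and an integer $\lambda\le\mathit{val}(G,T,T^2)$, such that every plan of value greater than $\lambda-1$ for $S=T^2$ needs memory at least $2^{T^{1/3}/400}$. This remains true if the Mealy machine also receives $t$ and $u_t$ at every step.*

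**Remark 1.** Both theorems also hold if the variance must equal $S$, because the values do not change. Given a distribution with smaller variance, mix it with the basic distribution on $\{0,T+y\}$ so that the variance becomes $S$. As $y\to\infty$, the mixing weight tends to $0$, while the expected utility under that basic distribution stays in $[-WT,WT]$.

### 4.1 Theorem 2: Lower Bound

We reduce from quantified Boolean formulas. The players write an assignment into the utilities, the environment picks a clause, and the planner picks a literal in it. The rest of the play is shaped so that its value reveals whether that literal was set to true.

The proof has three steps. We first force the planner to respect conditions on the current time (Lemma 4). We then show how the value reads a single past utility (Lemma 5). Finally we assemble the game (Lemma 6).

#### 4.1.1 Guards can be enforced

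Let some environment vertices $g$ carry a *guard* $\gamma_g\subseteq\mathbb N$. Membership of $t\in\{0,\dots,T\}$ in $\gamma_g$ is given by a Boolean circuit on the binary digits of $t$. A visit to $g$ at a time $t\notin\gamma_g$ is a *violation*.

Counting with cycles of prime length goes back to [12]. It is combined with Chinese remaindering in lower bounds for one-counter processes [8]. We connect these ideas to the present payoff.

**Lemma 4** (Guards). *Let $B\in\mathbb N$, and suppose that all utilities along paths from $v_0$ to guarded vertices lie in $[-B,B]$. Let $K=2B+1$, and let $\lambda\le-B-KT$ be an integer.*

*In polynomial time one can add to each guarded vertex a* challenge *edge into a new subgame, using only the weights $0$, $\lambda-B-1$ and $K$. For a number $L$ bounded by a polynomial in $\log T$ and the circuit sizes, the following holds for every $S$.*

(a) *After a challenge from $g$ at a time $t\in\gamma_g$, the planner can ensure that the play has value at least $\lambda$.*

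(b) *After a challenge from $g$ at a time $t\notin\gamma_g$ with $t\le T-L-2$, the environment can ensure that the play has value at most $\lambda-1$.*

*Proof.* Take the first $\lceil\log_2(T+1)\rceil$ primes. Their product exceeds $T$. For each such prime $p$ and each $0\le j<p$, let $q_{p,j}$ be a Boolean input meaning $t\equiv j\pmod p$.

A number $t\le T$ can be recovered from these inputs in polynomial time. So for each $g$ we can build a polynomial-size circuit over them that is true exactly when $t\notin\gamma_g$. Push negations to the inputs, and replace $\neg q_{p,j}$ by $\bigvee_{j'\ne j}q_{p,j'}$. Insert unary gates so that, in all these circuits, every path from the output to an input has the same length $L$.

Turn the gates into vertices, with edges to their arguments. Conjunctions belong to the planner, and all other new vertices to the environment. The challenge edge leads to the output gate. Join the inputs into cycles by edges $q_{p,j}\to q_{p,(j+1)\bmod p}$. All these edges have weight $0$. Finally, from $q_{p,(T-L-2)\bmod p}$ add an edge of weight $\lambda-B-1$ to a sink with a self-loop of weight $K$.

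We claim that a challenged play has value at most $\lambda-1$ if it enters the sink at time $T$, and at least $\lambda$ otherwise. If it never enters the sink, all its utilities are at least $-B\ge\lambda$. If it enters at time $t^*$, then $\lambda-K\le u_{t^*}\le\lambda-1$, and there are three cases.

- If $t^*=T$, the Dirac distribution gives value at most $\lambda-1$.
- If $t^*<T$, the utilities lie on or above the line $\lambda+K(t-T)$. Before $t^*$ this line is at most $\lambda\le-B$. From $t^*$ on we have $u_t\ge\lambda+K(t-t^*-1)$.
- If $t^*>T$, the utilities lie on or above the line $\lambda-K(t-T)$. This line never exceeds $\lambda+KT\le-B$, and from $t^*$ on it is at most $\lambda-K$.

The claim follows by Lemma 1(a).

After a challenge at time $t$, the play reaches an input $q_{p,j}$ at time $t+L+1$. If $t>T-L-2$, it is too late to enter the sink at time $T$. Otherwise, the environment can do so exactly when $j+(T-L-2-t)\equiv T-L-2\pmod p$, that is, when the input is true. If the circuit is true, the environment can force a true input. If it is false, the planner can force a false input. ∎

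#### 4.1.2 The value reads one past utility

Fix integers $N\ge1$ and $T\ge(200N)^3$, and put
$$P=5N,\qquad D=200N,\qquad a=T-P,\qquad \lambda=12-36a^2.$$
Note that $a\ge T/2$.

In the next lemma, the utility at time $\tau$ and the linear tail together select a parabola with its apex at time $\ell$. Whether this parabola fits below the sequence depends only on $u_\ell$. Pairing a quadratic minorant with a distribution on its contact points is the classical method for moment bounds [9].

**Lemma 5** (Reading). *Let $0\le\ell<P$ and $4P\le\tau\le D$ be integers, and let $d=P-\ell$. Suppose that a sequence $u$ satisfies*

1. *$u_t\ge0$ for all $t\le D$ with $t\neq\tau$;*
2. *$u_\tau=13-18(\tau-\ell)^2$;*
3. *$u_t=12+36(T^2+a^2+d^2)-72a(t-P)$ for all $t>D$.*

*If $u_\ell=12$, then $\mathit{val}(u,T,T^2)\ge\lambda$. If $u_\ell=0$, then $\mathit{val}(u,T,T^2)\le\lambda-1$.*

*Proof.* Define
$$f(t)=12-c(t-\ell)^2,\qquad c=\frac{36a^2}{T^2+(T-\ell)^2}.$$
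If $\delta$ has mean $T$, the expectation of $(t-\ell)^2$ is the variance of $\delta$ plus $(T-\ell)^2$. Hence
$$\mathbb E_\delta(f)\ge\lambda\ \text{ if the variance is at most }T^2,\ \text{ with equality if it is }T^2.\tag{2}$$

We compare $u$ with $f$. Since $a\le T-\ell\le T$, $36P\le D$ and $T\ge D^3$,
$$18\ \ge\ c\ \ge\ 18(1-P/T)^2\ \ge\ 18-36P/T\ \ge\ 18-1/D^2.$$
In particular, $f(t)\le0$ at all integers $t\ne\ell$, and
$$u_\tau-f(\tau)=1-(18-c)(\tau-\ell)^2\in[0,1].\tag{3}$$
For $t>D$, use $T-\ell=a+d$ and $t-P=t-\ell-d$ to get
$$u_t-f(t)=c(t-\ell)^2-72a(t-\ell)+36\big(T^2+(a+d)^2\big)=c\Big(t-\ell-\frac{36a}{c}\Big)^2.\tag{4}$$
So if $u_\ell=12$, then $u_t\ge f(t)$ for all $t$, and (2) gives the first assertion.

Now let $u_\ell=0$. Put $b=P+d$ and $Y=2T+b$. The square in (4) vanishes at
$$\ell+\frac{(a+P)^2+(a+d)^2}{a}=Y+\varepsilon,\qquad\text{where }\ \varepsilon=\frac{P^2+d^2}{a}\le\frac{4P^2}{T}\le\frac1D.$$
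Therefore
$$u_Y-f(Y)=c\varepsilon^2\in[0,1].\tag{5}$$

There are unique real masses on $\{\ell,\tau,Y\}$ with total $1$, mean $T$ and variance $T^2$. By Lagrange interpolation, the mass at $x$ is $\frac{T^2+(T-y)(T-z)}{(x-y)(x-z)}$, where $y,z$ are the other two points. Explicitly,
$$\delta(\ell)=\frac{T(\tau-b)+\tau b}{(\tau-\ell)(Y-\ell)},\qquad
\delta(\tau)=\frac{2dT-(P^2-d^2)}{(\tau-\ell)(Y-\tau)},\qquad
\delta(Y)=\frac{T^2+(T-\ell)(T-\tau)}{(Y-\ell)(Y-\tau)}.$$
We have $\delta(Y)>0$, and $\delta(\tau)>0$ because $d\ge1$ and $T\ge P^2$. Since $b\le2P\le\tau/2$ and $Y\le3T$,
$$\delta(\ell)\ge\frac{T\tau/2}{3T\tau}=\frac16.$$
So $\delta$ is an admissible distribution. By (2), (3) and (5),
$$\mathbb E_\delta(u)\le\lambda-12\,\delta(\ell)+\delta(\tau)+\delta(Y)\le\lambda-1.\qquad∎$$

#### 4.1.3 The reduction

*Formulas.* Consider a formula
$$\Phi=\mathsf Q_0x_0\cdots\mathsf Q_{N-1}x_{N-1}\ \bigwedge_{i<N}C_i,$$
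where each $C_i$ is a disjunction of three literals, not necessarily distinct. It is given *succinctly* by $N$ in binary and by a circuit that computes $\mathsf Q_j$ from $j$, and the $k$-th literal of $C_i$ from $(i,k)$.

Truth of explicitly given formulas is PSPACE-hard [12]. Truth of succinct formulas is EXPSPACE-hard, by the standard upgrading argument (cf. [10]), which we recall. EXPSPACE equals alternating exponential time [5]. Quantify the choices of an alternating machine in order, then quantify its computation tableau existentially, and check the tableau by the Cook–Levin clauses. Quantifiers and clauses are computable in polynomial time from their indices. Dummy variables and repeated clauses make their numbers equal.

*Constants.* Let $P,D,a,\lambda$ be as in Section 4.1.2. We fix $T\ge D^3$ below. Put $R=18D^2$, and let $r$ be least with $2^r>19D^2$. Then $2^r\le38D^2<2^{21}N^2$, so $r\le21N$.

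The *address* of the literal $x_j$ is $5j+3$, and that of $\neg x_j$ is $5j+4$. For a clause index $i$ and a position $k\in\{1,2,3\}$, let $\ell$ be the address of the $k$-th literal of $C_i$, and put
$$d=P-\ell,\qquad\tau=20N+i+2r+2,$$
$$A_1(i,k)=R+13-18(\tau-\ell)^2,\qquad A_2(i,k)=R+36d^2-A_1(i,k).$$
Then $4P\le\tau\le D$, $0\le A_1\le R$ and $0\le A_2\le19D^2$. So both amounts fit in $r$ bits. They are computable in polynomial time from $(i,k)$.

*The game.* The game has four parts. Unspecified weights are $0$, and vertices with no specified owner belong to the environment.

1. **Writing.** The initial vertex $\mathsf{write}$ belongs to the planner. It has edges to three guarded vertices $g_\exists$, $g_\forall$ and $g_{\mathrm{end}}$. The guard of $g_{\mathsf Q}$ is $\{5j+1\mid j<N,\ \mathsf Q_j=\mathsf Q\}$, and that of $g_{\mathrm{end}}$ is $\{P+1\}$.

   Each $g_{\mathsf Q}$ leads to a choice vertex, which the planner owns for $\exists$ and the environment owns for $\forall$. From each choice vertex, two paths of three edges return to $\mathsf{write}$. The path *true* has weights $12,-12,0$, and the path *false* has weights $0,12,-12$.

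2. **Choosing a clause.** The vertex $g_{\mathrm{end}}$ leads to $\mathsf{wait}_1$, which has a self-loop and an edge to a planner vertex $\mathsf{clause}$. Arrival at $\mathsf{clause}$ at time $20N+i$, with $0\le i<N$, selects $C_i$.

   To reject any other arrival time, the planner has an edge to a guarded vertex $\mathsf{foul}_1$, with guard $\mathbb N\setminus[20N+1,21N]$. This vertex leads to a sink $\mathsf{safe}$ with a self-loop of weight $0$.

3. **Choosing a literal.** For each $k\in\{1,2,3\}$, an edge leads from $\mathsf{clause}$ to the start of a chain. The chain consists of an *adder* for $A_1$, an edge of weight $-R$, an edge of weight $R$, and an adder for $A_2$. It ends in a vertex $\mathsf{wait}_2$.

   An adder for $A$ has stages $j=0,\dots,r-1$, each of length two. Stage $j$ starts in a planner vertex, with edges of weights $0$ and $2^j$ to two guarded vertices. Both lead to the vertex that follows the stage. If these guarded vertices are at distance $h$ from $\mathsf{clause}$, their guards require that $i=t-h-20N$ lies in $[0,N-1]$ and that bit $j$ of $A(i,k)$ is $0$ or $1$, respectively.

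4. **The tail.** The vertex $\mathsf{wait}_2$ has a self-loop and an edge to a planner vertex $\mathsf{exit}$. From $\mathsf{exit}$, one edge leads to a guarded vertex $\mathsf{foul}_2$, which has guard $\mathbb N\setminus\{D+1\}$ and leads to $\mathsf{safe}$. The other edge has weight
$$12+36(T^2+a^2)-72a(D+1-P)-R$$
and leads to a sink $\mathsf{tail}$ with a self-loop of weight $-72a$.

Along any path to a guarded vertex, the utilities lie between $-R$ and $2^{r+1}$. So we may take $B=76D^2$ in Lemma 4. Its condition on $\lambda$ holds because
$$36a^2\ge9T^2\ge1800D^2T\ge12+B+(2B+1)T.$$
Let $G_\Phi$ be the game obtained by adding the challenges.

The number $L$ is bounded by a polynomial in $\log T$ and the size of the description of $\Phi$. Choose $T=2^jD^3$, with $j\ge0$ least such that $T\ge D+L+3$. Then $T$ is bounded by a polynomial in $N$ and the size of the description. The game is constructed in polynomial time, and its weights have magnitude $O(T^2)$.

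Call a play *regular* if it has no challenge and no violation, visits $\mathsf{clause}$ at a time $20N+i$ with $0\le i<N$, visits $\mathsf{exit}$ at time $D$, and then enters $\mathsf{tail}$.

**Lemma 6** (Correctness of the reduction). *Let $S=T^2$.*

(a) *A regular play has value at least $\lambda$ if the chosen literal is true in the written assignment, and at most $\lambda-1$ otherwise.*

(b) *The environment can force value at most $\lambda-1$ at any violation up to time $D+1$. It can also do so if writing is completed without violation and the assignment falsifies a clause.*

(c) *If $\Phi$ is true, then $\mathit{val}(G_\Phi,T,T^2)\ge\lambda$. Otherwise $\mathit{val}(G_\Phi,T,T^2)\le\lambda-1$.*

*Proof.* (a) Variable $x_j$ is written between times $5j$ and $5j+5$. The utility at the address of a literal is $12$ if the literal is true, and $0$ otherwise.

The chain is entered with utility $0$ at time $20N+i+1$. After the first adder and the edge of weight $-R$, the time is $\tau$ and the utility is $A_1-R=13-18(\tau-\ell)^2$. All other utilities up to time $D$ are nonnegative. Finally $u_D=A_1+A_2=R+36d^2$, so the tail satisfies condition 3 of Lemma 5. That lemma gives the claim.

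(b) The first assertion is Lemma 4(b), since $D+1\le T-L-2$. For the second, let $C_i$ be falsified. The environment challenges the first violation, if there is one. Otherwise it arrives at $\mathsf{clause}$ at time $20N+i$ and at $\mathsf{exit}$ at time $D$. This is possible because $\mathsf{wait}_1$ is reached at time $P+2<20N$, and $\mathsf{wait}_2$ at time $20N+i+4r+3\le107N<D$.

With this schedule, entering either foul vertex is a violation, and all guarded vertices are visited by time $D+1$. So either a violation is challenged successfully, or the play is regular with a false literal.

(c) Let $\Phi$ be true. The planner respects all guards and enters a foul vertex whenever its guard permits. She sets the existential variables by a winning strategy for $\Phi$, and chooses a true literal of the selected clause.

A challenged play has value at least $\lambda$ by Lemma 4(a). A play that stays forever in $\mathsf{wait}_1$, $\mathsf{wait}_2$ or $\mathsf{safe}$ has all utilities at least $-R\ge\lambda$. Every other play is regular, and (a) applies.

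If $\Phi$ is false, the environment sets the universal variables by a strategy that falsifies some clause, and applies (b). ∎

For succinct formulas, Lemma 6 gives EXPSPACE-hardness. For explicit formulas, take the circuit to be a lookup table. Then $N$, $T$, $S$, $|\lambda|$ and all weights are polynomially bounded, which gives PSPACE-hardness with unary numbers.

### 4.2 Theorem 2: Algorithm and Complexity Analysis

The adversary's distributions may have unbounded support, so we cannot simply truncate the play. We show that a bounded prefix determines a single parabola, possibly a line, against which the whole play can be checked.

Let $\lambda$ be an integer and let $z_t=u_t-\lambda$. Write $s_\beta$ for the variance of a basic distribution $\beta$, and define
$$c=\min_{\beta\text{ basic},\ s_\beta<S}\ \frac{\mathbb E_\beta(z)}{S-s_\beta},\qquad
z'_t=z_t-c\big(S-(t-T)^2\big),\qquad
M=\max_{t<T}\frac{z'_t}{t-T}.$$
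The minimum ranges over the Dirac distribution and the finitely many pairs with $xy<S$. So $c$ and $M$ depend only on $u_0,\dots,u_{T+S}$. Put
$$U=|\lambda|+W(T+S),\qquad H=T+5US^2.$$

**Lemma 7.** *We have $\mathit{val}(u,T,S)\ge\lambda$ if and only if $c\ge0$ and $z'_t\ge M(t-T)$ for all $t$. If $c>0$, the inequalities for $t\ge H$ hold automatically.*

*Proof.* If the conditions hold, then every admissible $\delta$ satisfies $\mathbb E_\delta(z)\ge\mathbb E_\delta(z')\ge0$.

Conversely, let the value be at least $\lambda$. Then $c\ge0$. By Lemma 1(b), it suffices to show that $\mathbb E_\beta(z')\ge0$ for every basic $\beta$. For $s_\beta<S$ this is the definition of $c$. For $s_\beta=S$ we have $\mathbb E_\beta(z')=\mathbb E_\beta(z)\ge0$.

For $s_\beta>S$, let $\beta_0$ attain the minimum that defines $c$, so that $\mathbb E_{\beta_0}(z')=0$. Some mixture $\delta=\theta\beta+(1-\theta)\beta_0$ with $0<\theta<1$ has variance $S$. Then
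$$0\le\mathbb E_\delta(z)=\mathbb E_\delta(z')=\theta\,\mathbb E_\beta(z').$$

Now let $c>0$. It is an integer divided by $S$ or by $(x+y)(S-xy)$, where $x+y\le xy+1\le S$. So $c\ge1/S^2$. Also $cS\le z_T\le U$, and hence $M\le2U$. For $y\ge1$ we obtain
$$z'_{T+y}-My\ \ge\ -U-Wy-U+\frac{y^2}{S^2}-2Uy\ \ge\ \frac{y^2}{S^2}-5Uy,$$
which is nonnegative for $y\ge5US^2$. ∎

*Algorithm.* An alternating machine plays the first $H$ steps, branching existentially for the planner and universally for the environment. It computes $c$ and $M$. It rejects if $c<0$, or if $z'_t<M(t-T)$ for some $t\le H$.

Otherwise, if $c>0$, it accepts. If $c=0$, it accepts exactly when credit $z_H-M(H-T)$ suffices at the current vertex in the energy game with weights $w-M$. Correctness follows from Lemma 7.

*Complexity.* If $c=0$, then $|M|\le U$ and $M$ has denominator at most $T$. The machine therefore runs in time polynomial in $|V|$, $T$, $S$, $W$ and $|\lambda|$. By [5], the problem is in PSPACE for unary numbers and in EXPSPACE for binary numbers. This completes the proof of Theorem 2.

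The algorithm also shows that a plan can guarantee $\lambda$ by storing the first $H$ edges and then following a stationary plan. So memory doubly exponential in the size of a binary instance is sufficient.

### 4.3 Theorem 3: Plan Complexity

The guards alone show that stationarity fails in games, even when only the mean is known.

**Example 1.** Take a planner vertex $v_0$ with edges to and from two guarded vertices $g_0$ and $g_1$, all of weight $0$. The guards are $t<T/2$ and $t\ge T/2$, respectively. Apply Lemma 4 with $B=0$ and $\lambda=-T$. The game has $(\log T)^{O(1)}$ vertices, and respecting the guards guarantees $\lambda$.

For large $T$, a plan that guarantees $\lambda$ must, while unchallenged, choose $g_0$ at least $\lfloor T/4\rfloor$ times and then choose $g_1$. If its memory state repeated at $v_0$ during this period, it would choose $g_0$ forever. So it needs $\Omega(T)$ states, for every $S$.

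With a variance bound, the plan can be forced to remember a long part of the play.

*Proof of Theorem 3.* Let $N=2m$, and consider the true formula
$$\Phi=\forall x_0\cdots\forall x_{m-1}\ \exists x_m\cdots\exists x_{2m-1}\ \bigwedge_{j<m}(x_j\vee\neg x_{m+j})\wedge(\neg x_j\vee x_{m+j}),$$
with one literal repeated in each clause. It has a succinct description of size $(\log N)^{O(1)}$. For large $m$, the reduction therefore uses $T=D^3=(400m)^3$, and $G_\Phi$ has $(\log T)^{O(1)}$ vertices. Its value is at least $\lambda$ by Lemma 6(c).

Take a plan of value greater than $\lambda-1$, and let the environment make no challenge during writing. By Lemma 6(b), the plan commits no violation in this phase, and it writes $x_{m+j}=x_j$ for all $j<m$.

Each of the $2^m$ assignments to the universal variables leads to $\mathsf{write}$ at time $5m$ with utility $0$. Suppose that two of them lead to the same memory state. The plan then writes the same existential values after both, even if it is told $t$ and $u_t$. This contradicts $x_{m+j}=x_j$. So the plan has at least $2^m=2^{T^{1/3}/400}$ states. ∎

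## 5 Conclusion

The simplification that an adversarial stopping time brings to graph planning does not carry over to games with deterministic plans. With a known mean, the problem is PSPACE-complete, as for a fixed horizon. Adding a variance bound makes it EXPSPACE-complete, because the payoff can then read individual past utilities.

Our EXPSPACE lower bound uses weights polynomial in $T$, written in binary. We leave open whether it holds for weights in $\{-1,0,1\}$, and what the best exponent in Theorem 3 is.
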